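# Minimax large deviations of divergence measures on partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ observations and a partition into $m_n\to\infty$ cells, we ask how small an estimator of the cell probabilities can make the probability that its $\phi$-divergence error exceeds a fixed $\varepsilon$, simultaneously for all distributions. Apart from degenerate cases where this probability is 0 or 1, we determine its logarithm up to a factor $1+o(1)$. The result holds for every $\phi$ if $m_n\log m_n=O(n)$, and for every $\phi$ of at most polynomial growth if $m_n=o(n)$. Neither condition can be relaxed. The rates are given by variational formulas, which we evaluate for all power divergences. The known rates of the empirical measure in $L_1$ and in reversed I-divergence cannot be improved. Its rates in I-divergence and in Neyman's $\chi^2$ can be improved by unbounded factors, which we find exactly. Its rate in Pearson's $\chi^2$ on equiprobable cells cannot be made distribution-free by any estimator.

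*MSC:* 62G05; 62C20; 60F10

*Keywords:* Large deviations; Partitions; Minimax lower bounds; $\phi$-divergence; Inaccuracy rate

## 1. Introduction

We study the estimation of the cell probabilities of a partition, with the error measured by a $\phi$-divergence (Csiszár, 1967). Let $\phi$ be finite and convex on $(0,\infty)$, with $\phi(1)=0$. After adding a multiple of $t-1$ we may assume that $\phi\ge0$. Put
$$\phi(0)=\lim_{t\to0}\phi(t),\qquad \kappa=\lim_{t\to\infty}\phi(t)/t .$$
The *$\phi$-divergence* of probability vectors $p$ and $q$ is
$$D(p,q)=\sum_j q_j\,\phi(p_j/q_j),$$
where a term with $q_j=0$ means $\kappa p_j$, and $0\cdot\infty=0$. It is convex and lower semicontinuous, it does not increase when cells are merged, and its supremum is $\phi(0)+\kappa$ (see Liese and Vajda, 1987).

The choices $|t-1|$, $t\log t-t+1$ and $(t-1)^2$ give the *$L_1$ distance* $\|p-q\|$, the *information divergence* $I(p,q)$ and the *$\chi^2$-divergence* $\chi^2(p,q)$. The *power divergence* $D_\alpha$ is generated by $(t^\alpha-1-\alpha(t-1))/(\alpha(\alpha-1))$, with the limiting cases $D_1(p,q)=I(p,q)$ and $D_0(p,q)=I(q,p)$.

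Consider $n$ i.i.d. observations and a partition into $m=m_n$ cells. Let $p$ be the vector of cell probabilities, $N_j$ the count of cell $j$, and $\hat p_j=N_j/n$. Beirlant et al. (2001), building on Kallenberg (1985) and Quine and Robinson (1985), gave large deviation rates for five divergences between $p$ and $\hat p$. Two of these rates are of order $n$ and do not depend on the distribution. The other three are slower and were obtained for equiprobable cells.

To see how far such rates can be improved, we replace $\hat p$ by an arbitrary estimator $\hat q$, that is, a probability vector computed from the cell labels of the observations. Put
$$\beta_n(\varepsilon)=\inf_{\hat q}\ \sup_p\ \mathbf P_p\{D(p,\hat q)>\varepsilon\}.$$
Thus $1-\beta_n(\varepsilon)$ is the best distribution-free confidence level of a divergence ball of radius $\varepsilon$. Throughout, $\varepsilon>0$ is fixed. Our conditions are
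$$m\to\infty,\qquad m/n\to0, \tag{1}$$
and, in Sections 3 and 4,
$$m\log m=O(n)\quad\text{or}\quad \phi(t)\le C(t^\nu+t^{-\nu})\ \text{ for some } C,\nu \text{ and all } t>0. \tag{2}$$

If $\kappa=\phi(0)=\infty$, as for $I(p,q)+I(q,p)$, then $\beta_n(\varepsilon)=1$. Indeed, let $q$ be the estimate when all observations fall in cell 1. If $q_1<1$, the error is infinite at $p=(1,0,\dots,0)$. If $q_1=1$, it is infinite at $p=(1-r,r,0,\dots,0)$, and we may let $r\to0$.

Every other $\phi$ belongs to exactly one of three classes, treated in Sections 2–4. For the five divergences of Beirlant et al. (2001) the outcome is as follows. The middle column lists the rates reported there, under the conditions of that paper, and $g$ is defined in Example 1.

| Error | Rate of $\hat p$ on equiprobable cells | $-\log\beta_n(\varepsilon)\sim$, under (1) |
|---|---|---|
| $\Vert p-\hat q\Vert$ | $g(\varepsilon)\,n$ | $g(\varepsilon)\,n$ |
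| $I(\hat q,p)$ | $\varepsilon n$ | $\varepsilon n$ |
| $I(p,\hat q)$ | $n/m$ | $\varepsilon n/\log m$ |
| $\chi^2(p,\hat q)$ (Neyman) | $n/m$ | $(\sqrt{1+\varepsilon}-1)\,n/\sqrt m$ |
| $\chi^2(\hat q,p)$ (Pearson) | $\frac{\sqrt\varepsilon}{2}\,n\log m/\sqrt m$ | $\frac{\varepsilon}{1+\varepsilon}\,n\log m/m$ |

The closest earlier results are those of Mourtada (2026) for $I(p,\hat q)$ and Louati (2025) for $\chi^2(p,\hat q)$; see also van der Hoeven et al. (2025). Mourtada and Louati proved nonasymptotic minimax bounds which imply the orders $n/\log m$ and $n/\sqrt m$, with upper and lower constants that differ by a factor above $10^8$. We borrow two ideas from them in Section 3: least favourable distributions supported on two cells, and a separate treatment of underestimated cells. Our results are asymptotic, but they give the exact constants and cover all $\phi$.

For large deviation efficiency in a fixed model we refer to Kester and Kallenberg (1986) and Puhalskii and Spokoiny (1998). Minimax expected divergences were studied by Kamath et al. (2015), and tails of power divergence statistics by Harremoës and Vajda (2008).

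## 2. The $L_1$ error and other divergences with exponential rate

We first consider the divergences for which the empirical measure is optimal. Put
$$g_\phi(\varepsilon)=\inf\{I(\tau,p):\ D(p,\tau)>\varepsilon\},$$
where $\tau$ and $p$ range over probability vectors of any common finite length.

**Theorem 1.** *Assume that $\kappa<\infty$ and $\phi(t)=O(\log(1/t))$ as $t\to0$. Under* (1), *for all $0<\varepsilon<\phi(0)+\kappa$, we have $0<g_\phi(\varepsilon)<\infty$ and*
$$\lim_{n\to\infty}\frac1n\log\beta_n(\varepsilon)=-g_\phi(\varepsilon).$$
*The rate is attained by $\hat p$.*

**Proof.** For some $C$ we have $\phi(t)\le\varepsilon/2+C(t-1-\log t)$. Hence $D(p,\tau)\le\varepsilon/2+CI(\tau,p)$, and $g_\phi(\varepsilon)>0$. Positive vectors that are nearly singular show that $g_\phi(\varepsilon)<\infty$.

A type $\tau$ has probability at most $\mathrm e^{-nI(\tau,p)}$ (Csiszár and Körner, 1981), and there are $\binom{n+m-1}{n}=\mathrm e^{o(n)}$ types. This gives the upper bound, with $\hat q=\hat p$.

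For the lower bound, fix $\eta>0$ and choose $\tau,p$ with $D(p,\tau)>\varepsilon$ and $I(\tau,p)<g_\phi(\varepsilon)+\eta$. Delete the cells where $p$ vanishes. By a small perturbation we may take the coordinates of $\tau$ positive and rational. Splitting cells into equal parts changes neither divergence, so we may take $\tau$ uniform, on $s$ cells say.

Let $p^1,\dots,p^s$ be the cyclic shifts of $p$. The cyclic shifts of any $q$ average to $\tau$, so convexity gives
$$\frac1s\sum_{i=1}^sD(p^i,q)\ge D(p,\tau)>\varepsilon .$$
The same holds for $q$ on $m\ge s$ cells, by merging the additional cells with the first one. Thus every estimator satisfies $\mathbf P_\tau\{D(p^i,\hat q)>\varepsilon\}\ge1/s$ for some $i$.

By the law of large numbers, the likelihood ratio of $p^i$ to $\tau$ exceeds $\mathrm e^{-n(g_\phi(\varepsilon)+\eta)}$ with $\mathbf P_\tau$-probability tending to one. Therefore $\beta_n(\varepsilon)\ge(1/s-o(1))\mathrm e^{-n(g_\phi(\varepsilon)+\eta)}$. □

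**Example 1.** For the $L_1$ error, merging cells according to the sign of $p_j-\tau_j$ shows that $g_\phi$ is the function
$$g(\varepsilon)=\inf_{0<t<1-\varepsilon/2} I\big((t,1-t),\,(t+\varepsilon/2,\,1-t-\varepsilon/2)\big)$$
of Beirlant et al. (2001). For $I(\hat q,p)$ we get $g_\phi(\varepsilon)=\varepsilon$. For the power divergences put
$$y_\alpha=(1+\alpha(\alpha-1)\varepsilon)^{1/\alpha}. \tag{3}$$
If $0<\alpha<1$, Jensen's inequality gives $\sum_j p_j^\alpha\tau_j^{1-\alpha}\ge\mathrm e^{-\alpha I(\tau,p)}$, with equality for $\tau=(1,0)$. Hence $g_\phi(\varepsilon)=-\log y_\alpha$.

**Remark 1.** The condition $m/n\to0$ is needed for every $\phi$ that vanishes only at 1. If it fails, the minimax expected $L_1$ error stays away from zero along a subsequence (see Han et al., 2015). Since $D(p,q)\ge\phi(1+\|p-q\|/2)$, the probability $\beta_n(\varepsilon)$ then does not even tend to zero for small $\varepsilon$.

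In the next two sections the rates are $o(n)$. There the $L_1$ error is negligible, because Hoeffding's inequality, applied to every union of cells, gives
$$\mathbf P_p\{\|\hat p-p\|>\delta\}\le2^m\mathrm e^{-n\delta^2/2}. \tag{4}$$

## 3. The information divergence and Neyman's $\chi^2$

In this section $\kappa=\infty$ and $\phi(0)<\infty$, so the danger lies in underestimating a cell. For $y>0$ let $\psi(y)$ be the solution $t>1$ of $\phi(t)=y$. Put
$$b(a)=a\phi(0)+(1-a)\,\phi\Big(\frac1{1-a}\Big),\qquad 0\le a<1,$$
and
$$r_m(\varepsilon)=\sup_{0<a<1:\ b(a)<\varepsilon}\ \frac am\,\psi\Big(\frac{m(\varepsilon-b(a))}{a}\Big). \tag{5}$$

**Theorem 2.** *Assume that $\kappa=\infty$ and $\phi(0)<\infty$. Under* (1) *and* (2), *for all $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac{\log\beta_n(\varepsilon)}{n\,r_m(\varepsilon)}=-1 .$$

The upper bound uses a mixture of $\hat p$ and the uniform vector, as in Barron et al. (1992), but with a mixing weight that does not vanish. Counting types is too crude when $m$ is close to $n$, and we use the following lemma instead.

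**Lemma 1.** *Let $B_{jk}$ be finitely many events, disjoint in $k$ for each $j$. Suppose that*
$$\mathbf P\Big(\bigcap_{j\in S}B_{jk_j}\Big)\le\prod_{j\in S}\pi_{jk_j}$$
*for all sets $S$ and all choices of the $k_j$. Then, for $c_{jk}\ge0$ and $\theta>0$,*
$$\mathbf P\Big\{\sum_{j,k}c_{jk}1_{B_{jk}}\ge1\Big\}\le\mathrm e^{-\theta(1-\sigma)},\qquad \sigma=\sum_{j,k}c_{jk}\,\mathrm e^{\theta c_{jk}}\pi_{jk}.$$

**Proof.** Call the random sum $W$. Then $\mathrm e^{\theta W}=\prod_j\big(1+\sum_k(\mathrm e^{\theta c_{jk}}-1)1_{B_{jk}}\big)$. Expanding the product and using $\mathrm e^x-1\le x\mathrm e^x$, we get
$$\mathbf E\,\mathrm e^{\theta W}\le\prod_j\Big(1+\sum_k(\mathrm e^{\theta c_{jk}}-1)\pi_{jk}\Big)\le\mathrm e^{\theta\sigma}.$$
Now apply Markov's inequality. □

**Proof of Theorem 2.** The function $\psi$ increases to infinity, and $\psi(y)/y$ decreases to zero. Hence $a\psi(y/a)$ is nondecreasing in $a$, and
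$$r_m(\varepsilon)\le\psi(m\varepsilon)/m\to0,\qquad m\,r_m(\varepsilon)\to\infty. \tag{6}$$
The function $b$ is convex, with $b(0)=0$ and $b(1-)=\infty$. So $b(a)\le\varepsilon$ forces $a\le a_0$ for some $a_0<1$. Replacing $a$ by $sa$ in (5) gives
$$s\,r_m(\varepsilon)\le r_m(s\varepsilon)\le r_m(\varepsilon),\qquad 0<s<1. \tag{7}$$
We also use that $u\mapsto u\phi(v/u)$ is nonincreasing on $(0,v]$.

(a) *Lower bound.* Fix $\eta>0$ and put $r=m\,r_m(\varepsilon+\eta)/(m-1)$. Let $q$ be the estimate when all observations fall in cell 1, and let $a=1-q_1$. If $a=1$ or $b(a)>\varepsilon$, the estimator fails with probability one at $p=(1,0,\dots,0)$.

Otherwise choose $j\ge2$ with $q_j\le a/(m-1)$, and let $p_1=1-r$, $p_j=r$. Then
$$D(p,q)=(1-a)\phi\Big(\frac{1-r}{1-a}\Big)+(a-q_j)\phi(0)+q_j\phi(r/q_j).$$
The first two terms add up to $b(a)+o(1)$, uniformly in $a\le a_0$. The third is infinite if $q_j=0$. If $q_j>0$, then by (6) and (5) it is, for large $n$, at least
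$$\frac am\,\phi\Big(\frac{(m-1)r}{a}\Big)\ge\varepsilon+\eta-b(a).$$
Thus $D(p,q)>\varepsilon$, and $\beta_n(\varepsilon)\ge(1-r)^n$. Let $\eta\to0$ and use (7).

(b) *Choice of the estimator.* Fix a small $\eta>0$. Choose $a'$ attaining the supremum that defines $r_m(\varepsilon-3\eta)$ within a factor $1-\eta$. Fix $a_1>0$ with $b(a_1)\le\eta$, and put
$$a=\max(a',a_1),\qquad h=\varepsilon-2\eta-b(a'),\qquad r=\frac am\,\psi\Big(\frac{mh}a\Big).$$
Then $a_1\le a\le a_0$, $h\ge\eta$, $b(a)+h\le\varepsilon-\eta$, and
$$(1-\eta)\,r_m(\varepsilon-3\eta)\le r\le r_m(\varepsilon). \tag{8}$$
Let $\hat q_j=(1-a)\hat p_j+a/m$. The ratios $\hat p_j/\hat q_j$ lie in $[0,1/(1-a)]$ and have $\hat q$-mean one. By convexity, $D(\hat p,\hat q)\le b(a)$.

(c) *Upper bound.* Fix $0<\delta\le1/2$ with $\delta\log(\mathrm e/\delta)\le\eta$, and a large constant $\Lambda\ge2$. Call cell $j$ *deficient* if $p_j\ge\Lambda/m$ and $\hat p_j\le\delta p_j$.

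On all other cells, $p_j/\hat q_j$ and $\hat p_j/\hat q_j$ lie in a fixed compact interval. On this interval $|\phi(s)-\phi(t)|\le\eta/2+C|s-t|$ for some $C$. These cells therefore contribute at most
$$b(a)+\eta/2+C\|\hat p-p\|$$
to $D(p,\hat q)$.

A deficient cell has $a/m\le\hat q_j\le p_j$, so it contributes at most $(a/m)\phi(mp_j/a)$. For $p_j\ge\Lambda/m$ put
$$c_j=\min\Big\{1,\ \frac{a}{mh}\,\phi\Big(\frac{mp_j}a\Big)\Big\}.$$
Since $\phi(t)/t$ is nondecreasing for $t\ge1$, the definition of $r$ gives $c_j\le p_j/r$. If $D(p,\hat q)>\varepsilon$, then either $\|\hat p-p\|>\eta/(2C)$, or the $c_j$ of the deficient cells add up to at least 1.

By Chernoff's bound for $\sum_{j\in S}N_j$, all cells of a set $S$ are deficient with probability at most $\prod_{j\in S}\mathrm e^{-(1-\eta)np_j}$. So Lemma 1 applies with $\theta=(1-2\eta)nr$ and
$$\sigma\le\sum_{j:\ p_j\ge\Lambda/m}c_j\,\mathrm e^{-\eta np_j}.$$
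If $m\log m=O(n)$, then $\sigma\le m\,\mathrm e^{-\eta\Lambda n/m}\to0$ for large $\Lambda$. If $\phi$ is polynomially bounded, then $c_j\le C'(mp_j)^\nu/m$, and
$$\sigma\le C'\sup_{t\ge1}t^\nu\mathrm e^{-\eta tn/m}\to0 .$$
Both bounds are uniform in $p$. Together with (4) and (6), they give $\log\beta_n(\varepsilon)\le-(1-2\eta-o(1))nr$. Let $\eta\to0$ and use (7) and (8). □

**Example 2.** For $I(p,\hat q)$ we have $\psi(y)\sim y/\log y$. The bound in (6) and a small fixed $a$ in (5) show that $r_m(\varepsilon)\sim\varepsilon/\log m$. So, under (1),
$$\beta_n(\varepsilon)=\mathrm e^{-(n/\log m)(\varepsilon+o(1))}.$$

For $D_\alpha$ with $\alpha>1$ we have $\psi(y)\sim(\alpha(\alpha-1)y)^{1/\alpha}$ and $\alpha(\alpha-1)b(a)=(1-a)^{1-\alpha}-1$. With the notation (3),
$$\big(m^{1-1/\alpha}r_m(\varepsilon)\big)^\alpha\to\sup_{0<a<1}a^{\alpha-1}\big(y_\alpha^\alpha-(1-a)^{1-\alpha}\big)=(y_\alpha-1)^\alpha ,$$
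the supremum being attained at $a=1-1/y_\alpha$. Hence
$$\log\beta_n(\varepsilon)\sim-(y_\alpha-1)\,n/m^{1-1/\alpha}.$$
Since $\chi^2(p,q)=2D_2(p,q)$, this gives the fourth row of the table.

**Remark 2.** For $\alpha>1$ the optimal order is incompatible with consistency. If $D_\alpha(p,\hat q)\to0$ at $p=(1,0,\dots,0)$, then $a\to0$ in part (a) of the proof. Taking there $r=\delta m^{1/\alpha-1}$, with any fixed $\delta>0$, makes the third term tend to infinity. The worst-case rate of such an estimator is therefore $o(n/m^{1-1/\alpha})$. Louati (2025) has a related separation for $\alpha=2$.

**Remark 3.** For unrestricted $\phi$, the condition $m\log m=O(n)$ cannot be weakened. Assume (1), and let $m\log m/n\to\infty$ along a subsequence. Put $s=\lceil2n/\log m\rceil=o(m)$, and let $p$ be uniform on a random set of $s$ cells.

The expected number of empty cells in the support is $s(1-1/s)^n\to\infty$. Their indicators are negatively correlated, so such a cell exists with probability tending to one. Given the sample, these cells form a uniformly random subset of the empty cells. There are at least $m/2$ empty cells, and at least half of them have $\hat q_j\le4/m$. So every estimator satisfies
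$$D(p,\hat q)\ge\frac4m\,\phi\Big(\frac m{4s}\Big)$$
with probability at least $1/2-o(1)$.

As $m/s\to\infty$, there is a $\phi$ with $\kappa=\infty$ and $\phi(0)<\infty$ for which the right side tends to infinity along a further subsequence. For this $\phi$, $\limsup\beta_n(\varepsilon)\ge1/2$ for every $\varepsilon$.

## 4. Pearson's $\chi^2$ and related divergences

In the remaining class,
$$\kappa<\infty,\qquad\limsup_{t\to0}\frac{\phi(t)}{\log(1/t)}=\infty. \tag{9}$$
Here the danger lies in overestimating a cell, and a good estimator must move mass away from the cells with small counts. Put
$$F(x)=\phi(\mathrm e^{-x}),\qquad\Phi(x)=\sup_{0<y\le x}\frac{F(y)}y,\qquad\phi^*(w)=w\,\phi(1/w),$$
with $\Phi(0)=0$ and $\phi^*(0)=\kappa$. The function $\Phi$ is finite, nondecreasing and unbounded. The function $\phi^*$ is convex and continuous on $[0,\infty)$, with minimum $\phi^*(1)=0$.

The auxiliary random variables below live on finite probability spaces without null points. A *weight* is a random variable $w\ge0$ with $\mathbf Ew=1$. Define
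$$H_m(r)=\sup_{U\ge0:\ \mathbf EU\le mr}\ \min_{w}\ \big\{\mathbf E\phi^*(w)+r\max\big(w\,\Phi(U)\big)\big\}, \tag{10}$$
where $w$ ranges over the weights and the maximum is over the probability space. We call the expression in braces the *cost* of $w$. Its first term is the price of reweighting $\hat p$, and its second term measures the damage that one overestimated cell can cause. Replacing $w$ by $\mathbf E(w\mid U)$ does not increase the cost, so the minimum depends only on the law of $U$. Finally, let
$$\tilde r_m(\varepsilon)=\sup\{r>0:\ H_m(r)\le\varepsilon\}.$$

**Theorem 3.** *Assume* (9). *Under* (1) *and* (2), *for all $\varepsilon>0$,*
$$\lim_{n\to\infty}\frac{\log\beta_n(\varepsilon)}{n\,\tilde r_m(\varepsilon)}=-1 .$$

The rate has a closed form for the usual divergences. For $y>0$ let $\xi(y)$ be the solution $x>0$ of $F(x)=y$, and put
$$\tilde b(\rho)=\kappa\rho+\phi(1-\rho),\qquad0\le\rho<1 .$$

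**Corollary 1.** *Under the conditions of Theorem* 3, *suppose that $\xi$ is slowly varying at infinity, and let $\rho$ solve $\tilde b(\rho)=\varepsilon$. Then*
$$\lim_{n\to\infty}\frac{m}{n\,\xi(m)}\log\beta_n(\varepsilon)=-\rho .$$

The proofs use two lemmas.

**Lemma 2.** *As $m\to\infty$, $\tilde r_m(\varepsilon)\to0$ and $m\,\tilde r_m(\varepsilon)\to\infty$. Moreover, $\tilde r_m$ satisfies* (7).

**Proof.** Every weight has $\max w\ge1$. Taking $U\equiv mr$ therefore gives $H_m(r)\ge r\Phi(mr)$, which proves the first claim.

For $0<\rho<1$, let $w$ be the normalized indicator of $\{U\le mr/\rho\}$. By Markov's inequality this event has probability at least $1-\rho$. Hence
$$H_m(r)\le\tilde b(\rho)+\frac{r\,\Phi(mr/\rho)}{1-\rho}. \tag{11}$$
Taking $\rho$ small and $mr$ an arbitrary constant proves the second claim.

For (7) it suffices to show that $H_m(sr)\le sH_m(r)$ for $0<s<1$. Let $\mathbf EU\le msr$. Splitting a point if necessary, choose an event $T$ of probability $s$ on which $U$ takes its largest values. Then $\mathbf E(U\mid T)\le mr$.

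Take an optimal weight on $T$ for the parameter $r$, and extend it by the value 1 outside $T$. The extension is a weight, and $\mathbf E\phi^*(w)$ is multiplied by $s$. The maximum of $w\Phi(U)$ is unchanged, because $w\ge1$ somewhere on $T$. So the cost for the parameter $sr$ is at most $sH_m(r)$. □

The function $\phi^*(y)/y=\phi(1/y)$ is nondecreasing for $y\ge1$ and tends to infinity. Consequently
$$\mathbf E\phi^*(w)\le\varepsilon\quad\text{implies}\quad\mathbf E\,w1_{\{w>y\}}\le\varepsilon/\phi(1/y)\quad(y\ge1). \tag{12}$$

**Lemma 3.** *For $\varepsilon,\eta>0$ there are $\delta>0$ and $M\ge1$ with the following property. Let $w$ be a weight with $\mathbf E\phi^*(w)\le\varepsilon$, let $0\le w'\le w$ with $\mathbf Ew'\ge1-\delta$, and let $\mathbf P(B)\le\delta$. Then some weight $v$ vanishes on $B$ and satisfies*
$$v\le\min\{M,(1+\eta)w'\},\qquad\mathbf E\phi^*(v)\le\mathbf E\phi^*(w)+\eta .$$

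**Proof.** Choose $M_0\ge1$ such that the bound in (12) is at most $1/4$ at $y=M_0$. The function $\phi^*$ is uniformly continuous on $[0,2M_0]$ and nondecreasing on $[1,\infty)$. So there is $C>0$ with
$$\phi^*(v)\le\phi^*(w)+\eta/2+C|v-w|\quad\text{whenever } 0\le v\le\max(w,2M_0). \tag{13}$$
Let $\gamma=\min\{1/4,\eta/2,\eta/(4C)\}$. Choose $M\ge2M_0$ such that the bound in (12) is at most $\gamma/2$ at $y=M$, and put $\delta=\gamma/(2M+2)$.

The variable $w_1=w'1_{\{w\le M\}}1_{B^c}$ has $\mathbf Ew_1\ge1-\gamma$ and $\mathbf Ew_11_{\{w\le M_0\}}\ge1/2$. Hence $v=w_1(1+s1_{\{w\le M_0\}})$ is a weight for some $0\le s\le2\gamma$. It satisfies the stated pointwise bounds and the condition in (13). Since $\mathbf E|v-w|=2\mathbf E(w-v)^+\le2\gamma$, the lemma follows from (13). □

**Proof of Theorem 3.** Fix a small $\eta>0$, and take $\delta$ and $M$ from Lemma 3.

(a) *Choice of the estimator.* Put $\varepsilon_0=(\varepsilon-3\eta)/(1+\eta)$ and $r=(1-\eta)\tilde r_m(\varepsilon_0)$, so that $H_m(r)\le\varepsilon_0$. Regard the nonempty cells as a probability space with law $\hat p$, and let $U_j=r/\hat p_j$. Then $\mathbf EU\le mr$, so some weight $w$ has cost at most $\varepsilon_0$.

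Apply Lemma 3 with $w'=w$ and $B=\{j:\hat p_j<\delta/m\}$. This gives a weight $v\le M$ that vanishes on $B$ and has cost at most $\varepsilon-2\eta$. Define $\hat q_j=v_j\hat p_j$, with $\hat q_j=0$ on empty cells. Then $D(\hat p,\hat q)=\mathbf E\phi^*(v)$. Thus $h=\varepsilon-\eta-D(\hat p,\hat q)$ satisfies
$$h\ge\eta,\qquad r\,v_j\,\Phi(r/\hat p_j)\le h\quad\text{for all nonempty cells } j. \tag{14}$$

(b) *Upper bound.* Fix a large constant $\Lambda\ge(1+\log M)/\eta$. As $\kappa<\infty$, the function $\phi$ is Lipschitz on $[\mathrm e^{-\Lambda}/M,\infty)$, with a constant $C\ge\kappa$. Hence the cells with $p_j\ge\mathrm e^{-\Lambda}\hat q_j/M$ contribute at most $D(\hat p,\hat q)+C\|\hat p-p\|$ to $D(p,\hat q)$.

Almost surely, each remaining cell has $p_j>0$ and a count $N_j=k$ satisfying
$$k\ge\delta n/m,\qquad x_{jk}:=\log\frac{k}{np_j}\ge\Lambda. \tag{15}$$
Put $y_{jk}=(1+\eta)x_{jk}$. For such a cell $0<\log(\hat q_j/p_j)\le y_{jk}$, so it contributes at most $\hat q_jF(y_{jk})$. If $\hat p_jy_{jk}\le r$, then (14) gives
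$$\hat q_jF(y_{jk})\le v_j\,\hat p_j\,y_{jk}\,\Phi(r/\hat p_j)\le h\,\hat p_j\,y_{jk}/r .$$
For the pairs $(j,k)$ satisfying (15), define the nonrandom numbers
$$c_{jk}=\min\Big\{1,\ \frac{k\,y_{jk}}{nr},\ \frac{Mk\,F(y_{jk})}{\eta n}\Big\}.$$
The contribution of a remaining cell, divided by $h$ and truncated at 1, is at most $c_{jk}$. So $D(p,\hat q)>\varepsilon$ implies that $\|\hat p-p\|>\eta/C$ or $\sum c_{jk}1_{\{N_j=k\}}\ge1$.

For pairs satisfying (15), the multinomial formula gives
$$\mathbf P_p\{N_j=k_j,\ j\in S\}\le\prod_{j\in S}\frac{(np_j)^{k_j}}{k_j!}\le\prod_{j\in S}\mathrm e^{-(1-\eta)k_jx_{jk_j}} .$$
Apply Lemma 1 with $\theta=(1-3\eta)nr$. Since $\theta c_{jk}\le(1-2\eta)kx_{jk}$, we have $\sigma\le\sum c_{jk}\mathrm e^{-\eta kx_{jk}}$.

If $m\log m=O(n)$, then $\sigma\le m\sum_{k\ge\delta n/m}\mathrm e^{-\eta\Lambda k}\to0$ for large $\Lambda$. If $\phi$ is polynomially bounded, then $c_{jk}\le C'(k/n)\mathrm e^{2\nu x_{jk}}$, and for large $n$
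$$\sigma\le C'\,\frac mn\sum_{k\ge\delta n/m}k\,\mathrm e^{-\eta\Lambda k/2}\to0 .$$
These bounds are uniform in $p$. With (4) and Lemma 2 they give
$$\log\beta_n(\varepsilon)\le-(1-3\eta-o(1))(1-\eta)\,n\,\tilde r_m(\varepsilon_0). \tag{16}$$

(c) *A least favourable distribution.* Now put $\varepsilon_1=(1+\eta)(\varepsilon+\eta)+2\eta$ and $r=(1+\eta)\tilde r_m(\varepsilon_1)$. Then $r\to0$ and $H_m(r)>\varepsilon_1$. Choose $U$ with $\mathbf EU\le mr$ for which every weight has cost greater than $\varepsilon_1$, and write $Z=r\Phi(U)$.

Fix $0<\gamma\le\min(\delta/3,\eta/M)$ and an integer $K\ge(\varepsilon+\eta)/\gamma^2$. Let
$$E_i=\{i\gamma\le Z<(i+1)\gamma\}\quad(0\le i<K),\qquad E_K=\{Z\ge K\gamma\},\qquad\pi_i=\mathbf P(E_i).$$
For $i\ge1$ and large $n$, let $x_i$ be the least $x>0$ with $rF(x)/x\ge i\gamma$, and put $s_i=r/x_i$. As $r\to0$, we have $x_i\to\infty$ and $s_i\to0$. Moreover $U\ge x_i$ on $E_i$, so
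$$\sum_{i\ge1}\pi_i/s_i\le m,\qquad s_iF(x_i)\ge i\gamma. \tag{17}$$

Retain an index $i\ge1$ if $\pi_i\ge\gamma/K$ and $s_i\ge\gamma/m$. Let $B$ be the union of the other $E_i$ with $i\ge1$. By (17), $\mathbf P(B)\le2\gamma\le\delta$.

We construct a probability vector $\tau$ as follows. For each retained $i$, divide the mass $\pi_i$ equally among $\lfloor\pi_i/s_i\rfloor-2$ cells, which form *group $i$*. Put the mass of $E_0\cup B$ in one further cell, which forms group 0. By (17), at least one of the $m$ cells remains unused. A cell $j$ in a group $i\ge1$ has
$$s_i\le\tau_j\le(1+o(1))s_i,\qquad n\tau_j\ge\gamma n/m\to\infty. \tag{18}$$

(d) *Every good estimate of $\tau$ leaves many cells exposed.* Let $D(\tau,q)\le\varepsilon$. Since $\phi(0)=\infty$, the vector $q$ vanishes wherever $\tau$ does. Put $h=\varepsilon+\eta-D(\tau,q)$, and fix $M_1\ge1$ with $\varepsilon/\phi(1/M_1)\le\gamma$. Call a cell $j$ in a group $i\ge1$ *exposed* by $q$ if
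$$h/(i\gamma)<q_j/\tau_j\le M_1 .$$
We claim that the exposed cells have $q$-mass greater than $\gamma$, and hence $\tau$-mass at least $\gamma/M_1$.

Suppose not. On the event corresponding to each group, let $w$ be the $q$-mass of the group divided by its $\tau$-mass. Then $w$ is a weight, and $\mathbf E\phi^*(w)\le D(\tau,q)$ by Jensen's inequality. Define $w'$ in the same way, after deleting the $q$-mass of group $K$ and of all cells in groups $i\ge1$ with $q_j/\tau_j>h/(i\gamma)$.

The exposed cells account for at most $\gamma$ of the deleted mass. By (12), so do the cells with $q_j/\tau_j>M_1$. The rest of group $K$ has mass at most $h/(K\gamma)\le\gamma$. Thus $\mathbf Ew'\ge1-\delta$, and Lemma 3 provides a weight $v$ that vanishes on $B\cup E_K$. On each remaining $E_i$ we have $w'i\gamma\le h$, so
$$vZ\le(1+\eta)h+M\gamma\le(1+\eta)h+\eta .$$
The cost of $v$ is therefore at most $D(\tau,q)+(1+\eta)h+2\eta\le\varepsilon_1$. This contradicts the choice of $U$ and proves the claim.

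(e) *Lower bound.* Let $\hat q$ be any estimator. We may assume that $\mathbf P_\tau\{D(\tau,\hat q)\le\varepsilon\}\ge1/2$, since otherwise it fails at $\tau$ with probability above $1/2$. By (d) and averaging over the cells, there is a cell $j$, in a group $i\ge1$, for which the event
$$A=\{D(\tau,\hat q)\le\varepsilon,\ j\text{ is exposed by }\hat q\}$$
has $\mathbf P_\tau(A)\ge\gamma/(2M_1)$. Obtain $p$ from $\tau$ by setting $p_j=\tau_j\mathrm e^{-(1+\eta)x_i}$ and moving the released mass to an unused cell.

On $A$ we have $\hat q_j/\tau_j\ge\eta/(K\gamma)$, so $p_j/\hat q_j\le\mathrm e^{-x_i}$ for large $n$. By (17) and (18),
$$\hat q_j\,\phi(p_j/\hat q_j)\ge\hat q_jF(x_i)\ge(\hat q_j/\tau_j)\,i\gamma>h .$$
The term of cell $j$ in $D(\tau,\hat q)$ is at most $\tau_j\max_{[0,M_1]}\phi^*=o(1)$, and no other term decreases when $\tau$ is replaced by $p$. Thus, for large $n$, we have $D(p,\hat q)\ge\varepsilon+\eta-o(1)>\varepsilon$ on $A$.

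On samples from $\tau$, the likelihood ratio of $p$ to $\tau$ is $\mathrm e^{-(1+\eta)x_iN_j}$. By (18) and Chebyshev's inequality, $\mathbf P_\tau\{N_j>(1+\eta)ns_i\}\to0$. Since $s_ix_i=r$, we obtain
$$\beta_n(\varepsilon)\ge\Big(\frac\gamma{2M_1}-o(1)\Big)\exp\big(-(1+\eta)^3\,n\,\tilde r_m(\varepsilon_1)\big). \tag{19}$$
Letting $\eta\to0$ in (16) and (19), and using Lemma 2, completes the proof. □

**Proof of Corollary 1.** The function $y/\xi(y)$ is regularly varying of index 1, so it is asymptotic to its running maximum (Theorem 1.5.3 in Bingham et al., 1987). This means that $\Phi(\xi(y))\sim y/\xi(y)$. Since $\xi(cm)\sim\xi(m)$ for every $c>0$, the monotonicity of $\Phi$ gives
$$\frac{\xi(m)}m\,\Phi(s\,\xi(m))\to\begin{cases}0,&0<s<1,\\ \infty,&s>1.\end{cases} \tag{20}$$

Let $r=\rho'\xi(m)/m$. If $0<\rho'<\rho''<\rho$, then (11) at $\rho''$ and (20) give $H_m(r)\le\tilde b(\rho'')+o(1)<\varepsilon$.

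If $\rho<\rho''<\rho'<1$, let $U$ equal $mr/\rho''$ with probability $\rho''$, and 0 otherwise. By (20), weights of bounded cost must tend to zero where $U>0$, and then $\mathbf E\phi^*(w)\to\tilde b(\rho'')>\varepsilon$. So $H_m(r)>\varepsilon$ for large $m$.

Hence $\tilde r_m(\varepsilon)\sim\rho\,\xi(m)/m$, and Theorem 3 applies. □

**Example 3.** For $D_\alpha$ with $\alpha<0$ we have $\xi(y)\sim(\log y)/|\alpha|$ and $\alpha(\alpha-1)\tilde b(\rho)=(1-\rho)^\alpha-1$. With the notation (3), and under (1),
$$\log\beta_n(\varepsilon)\sim-\frac{1-y_\alpha}{|\alpha|}\,\frac{n\log m}{m}.$$
In particular, for Pearson's $\chi^2(\hat q,p)=2D_{-1}(p,\hat q)$,
$$\beta_n(\varepsilon)=\mathrm e^{-(n\log m/m)\,(\varepsilon/(1+\varepsilon)+o(1))}.$$
This exponent is smaller by a factor of order $\sqrt m$ than that of Pearson's statistic on equiprobable cells.

**Remark 4.** In Corollary 1 a simple estimator comes arbitrarily close to the optimal constant. For $0<\rho''<\rho$, discard the cells with $\hat p_j<\rho''/m$ and renormalize. This is the weight used in (11). For $r=\rho'\xi(m)/m$ with $\rho'<\rho''$, small $\eta$ and large $n$, it has all the properties of $v$ in part (a) of the proof of Theorem 3. By part (b), its worst-case rate is at least $(\rho''-o(1))\,n\,\xi(m)/m$.
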